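# A Sharp Mixing Threshold for Higher-Order Change Detection in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel tests for a change in a hidden Markov model (HMM) compare the laws of $i$ consecutive observations, and need these laws to differ. This paper determines how large the order $i$ must be when the hidden chains are within $R\lambda^t$ of stationarity after $t$ steps and the state and observation spaces are arbitrary. The answer changes abruptly at $R\lambda=1$. Consider all pairs of models whose laws on $N$ observations are at total variation distance at least $1/2$. The least order that separates every such pair is exactly $N$ if $R\lambda\ge1$, and is $\Theta(\log N)$ if $R\lambda<1$. For $R\lambda<1/2$ it is asymptotic to $\log N/\log(1/(R\lambda))$. The largest distance at order $i+1$ between models that agree at order $i$ is $\min\{1,R\lambda\}^{i+o(i)}$. When $R\lambda<1$ and the change may restart the hidden chain, a change that is invisible at order $i$ forces every test to have a delay exponential in $i$, or else comparable to its average run length. When $R\lambda\ge1$, some such changes can be detected by a model-based test within $i$ steps and without false alarms.**

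***Index Terms*—Sequential Change Detection, Higher-Order Marginals, Uniform Ergodicity, Lower Bounds.**

## I. Introduction

Quickest change detection (QCD) concerns a stream of observations whose law switches at an unknown time. A test should react soon after the switch and should rarely raise an alarm before it [1], [2]. When the stream comes from an unknown HMM, likelihood ratios are unavailable, and a test has to rely on statistics that can be estimated from data.

Zhang, Sun, Herrera and Zou [3], [4] proposed such a test for uniformly ergodic HMMs on general spaces. It accumulates the maximum mean discrepancy (MMD) between tuples of $i$ consecutive observations and tuples from a reference stream. Its delay is logarithmic in the average run length, provided that the change alters the law of these tuples. They work with $i=2$ and observe that a larger order weakens this proviso. Chen, Gupta, Sun and Shroff [5] treat general mixing processes under a proviso of the same kind.

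In this paper, we ask how much the proviso excludes. If the hidden chains mix quickly, can a large change leave all marginals of order $i$ intact?

Several results bear on this question. Two HMMs with $n$ states that agree at order $2n-1$ agree at all orders [6], and a quantitative version for two states was proved in [7]. In [8], windows of length $O(\log n/\epsilon)$ were shown to predict an $n$-state HMM with average relative entropy error $\epsilon$. These bounds grow with the number of states.

Bounds without that dependence follow when the filter forgets its initial condition at an exponential rate. This holds for transition densities bounded above and below [9]. It also holds for arbitrary emissions when the largest total variation distance between two rows of the kernel is below $1/2$ [10]. However, forgetting can fail for ergodic chains [11]. For example, let the hidden state be $(\xi_{t-1},\xi_t)$ for independent fair signs $\xi_t$, and observe $\xi_{t-1}\xi_t$. This chain is at distance $1/2$ from stationarity after one step and is stationary after two, yet its filter never forgets.

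None of these results settles the question under the assumption of [3], which is that the distance to stationarity after $t$ steps is at most $R\lambda^t$. We show that the answer is governed by the product $R\lambda$.

- If $R\lambda\ge1$, two models can agree at order $i$ and be mutually singular at order $i+1$.
- If $R\lambda<1$, the largest possible distance at order $i+1$ between models that agree at order $i$ is $(R\lambda)^{i+o(i)}$. Moreover, an order logarithmic in $N$ separates all pairs that $N$ samples can distinguish.

The constants do not depend on the state space, the observation space or the emissions. To our knowledge, both the threshold and the exponent are new.

The upper bound does not use filter stability. It adapts the classical splitting of a Markov operator into a compact part and a contraction [12], [13]. The difficulty is that the compact part changes with the observed word, and the number of words is unbounded. We handle this by counting, on average over words, how many different residuals can occur.

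## II. Problem Statement

An HMM consists of a Markov chain $\{X_t\}$ with kernel $P$ and observations $X'_t$ drawn conditionally independently from $P'(\cdot|X_t)$. The hidden space and the observation space are arbitrary standard Borel spaces. At an unknown time $\tau$, the model $(P,P')$ is replaced by $(Q,Q')$. An independent reference stream $\{Y'_t\}$ follows $(P,P')$ throughout. In the absence of a change, both streams are stationary. We write $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$.

**Assumption 1.** *The kernels have stationary laws $\pi_P,\pi_Q$, and for all $x$ and all $t\ge1$,*
$$\|P^t(x,\cdot)-\pi_P\|_{\rm TV}\le R\lambda^t,\qquad \|Q^t(x,\cdot)-\pi_Q\|_{\rm TV}\le R\lambda^t,$$
*where $R>0$ and $0<\lambda<1$ are fixed.*

A *pair* always means two models that satisfy Assumption 1. Put
$$\theta=\min\{1,R\lambda\}.$$
The letters $c,C$ denote positive constants that depend only on $(R,\lambda)$ and may change between occurrences. A subscript indicates a further dependence.

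A *test* is a stopping time $T$ of the two observed streams. It may depend on both models. Let $\mathcal F_t$ be generated by all hidden and observed variables up to time $t$. The average run length and the worst-case average detection delay are
$$\mathrm{ARL}(T)=\mathbb E_\infty[T],\qquad \mathrm{WADD}(T)=\sup\operatorname{esssup}\mathbb E_\tau[(T-\tau)^+|\mathcal F_{\tau-1}].$$

The supremum runs over $\tau$ and over the conditional law of $X_\tau$ given $\mathcal F_{\tau-1}$. It thus covers the convention of [3], where the hidden state is carried across the change, and that of [5], where an independent stationary process takes over. Our upper bounds on delay hold under either convention. Our lower bounds use the second, and for $\theta<1/2$ they also hold under the first.

### A. Marginals of Order $i$

Let $p_i$ and $q_i$ be the stationary laws of $i$ consecutive observations under the two models, and let
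$$\delta_i=\|p_i-q_i\|_{\rm TV},$$
with $\delta_i=0$ for $i\le0$. The sequence $\delta_i$ is nondecreasing.

The order-$i$ test of [3] needs an offset strictly between zero and the MMD of $p_i$ and $q_i$. If $\delta_i>0$, such an offset exists for every characteristic kernel. If $\delta_i=0$, it exists for no kernel, and we call the change *invisible at order $i$*. We study
$$V_i=\sup\{\delta_{i+1}:\text{ pairs with }\delta_i=0\},$$
$$i^*(N)=\min\{i:\text{ every pair with }\delta_N\ge1/2\text{ has }\delta_i>0\}.$$
Clearly $i^*(N)\le N$.

## III. Changes Invisible at a Given Order

The following example splits a constant into $i+1$ additive shares and releases one share per time step. Only the emission changes.

Let $\mathbb T=\mathbb R/\mathbb Z$. The hidden state is $X_t=(U_t,Z_t)\in\mathbb T^i\times\mathbb T^i$. At each step, $Z_{t+1}$ is drawn uniformly and afresh. With probability $\theta$ the step is a *copy*, and $U_{t+1}=Z_t$. Otherwise $U_{t+1}$ is also drawn uniformly and afresh. The observation is
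$$X'_t=(Z_t^1,\dots,Z_t^i,\omega)-(0,U_t^1,\dots,U_t^i)\in\mathbb T^{i+1},$$
where $\omega=0$ before the change and $\omega=1/2$ after it.

**Proposition 1.** *This pair satisfies Assumption 1 and has $\delta_i=0$. For all $N\ge1$,*
$$\delta_N\ge1-(1-\theta^i)^{\lfloor (N-1)/i\rfloor}.\tag{1}$$
*Some test has $\mathrm{ARL}=\infty$ and $\mathrm{WADD}\le i\theta^{-i}$.*

*Proof.* The stationary law is uniform. The distance to it is $\theta\le R\lambda$ after one step and zero after two.

Extend the stationary process to all integer times, and condition on which steps are copies. Number the coordinates of $X'_t$ from $0$ to $i$. Let diagonal $s$ consist of coordinate $j$ of $X'_{s+j}$, for $0\le j\le i$. It depends only on the couples $(Z^j_{s+j-1},U^j_{s+j})$, $1\le j\le i$. All these couples are independent, and each belongs to one diagonal. Hence the diagonals are independent.

Delete entry $j_0$ of a diagonal. Read the entries $j<j_0$ in increasing order and the entries $j>j_0$ in decreasing order. Each involves a uniform variable from a couple not met before, so the remaining entries are independent and uniform. Any $i$ observations meet each diagonal in at most $i$ entries. They are therefore independent and uniform under both models, and $\delta_i=0$.

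The sum along diagonal $s$ is
$$\Sigma_s=\omega+\sum_{j=1}^i\big(Z^j_{s+j-1}-U^j_{s+j}\big).$$
It equals $\omega$ if all $i$ steps are copies, and is uniform otherwise. So $\Sigma_s=1/2$ has probability zero before the change, and it occurs after every run of $i$ copies following the change. Splitting the $N-1$ steps into groups of $i$ gives (1). The test stops on completing a diagonal whose sum is $1/2$. It waits for at most $\theta^{-i}$ groups on average. ∎

Continuous spaces are not essential. Taking $\mathbb Z/2\mathbb Z$ in place of $\mathbb T$, with $\omega\in\{0,1\}$, gives a finite pair with $\delta_i=0$ and $\delta_{i+1}\ge\theta^i$.

## IV. Main Results

We first show that the example has the best possible exponent. The proofs in this section rest on Propositions 2 and 3, which are stated at its end.

**Theorem 1.** *For all $i\ge1$, $V_i\ge\theta^i$. If $\theta<\zeta<1$, every pair satisfies*
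$$\delta_{i+1}\le C_\zeta(\delta_i+\zeta^i).$$
*Consequently $\lim_{i\to\infty}V_i^{1/i}=\min\{1,R\lambda\}$.*

*Proof.* The lower bound is (1) with $N=i+1$. The upper bound is Proposition 2 with $b=1$. ∎

Thus the decay is set by the bound on the first step, and faster mixing at later steps does not improve it. We next determine the order that a test needs.

**Theorem 2.**

*(a) If $R\lambda\ge1$, then $i^*(N)=N$ for all $N\ge2$.*

*(b) If $R\lambda<1$, then as $N\to\infty$,*
$$(1-o(1))\frac{\log N}{\log(1/\theta)}\le i^*(N)\le C\log N.$$

*(c) If $R\lambda<1/2$, then $i^*(N)=(1+o(1))\log N/\log(1/\theta)$.*

*Proof.* If $N\ge i\lceil\theta^{-i}\rceil+1$, then (1) gives $\delta_N\ge1-e^{-1}$, so $i^*(N)>i$. This proves (a) and the lower bounds.

Conversely, suppose that $\delta_i=0$ and $\delta_N\ge1/2$. Proposition 3(a) gives $e^{ci}\le CN^C$. If $\theta<1/2$, Proposition 3(b) gives $\zeta^{-i}\le C_\zeta N$ for every $\zeta\in(\theta,1)$. ∎

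The same threshold appears in the detection delay.

**Theorem 3.**

*(a) For every $i$, some change that is invisible at order $i$ admits a test with $\mathrm{ARL}=\infty$ and $\mathrm{WADD}\le i\theta^{-i}$. If $R\lambda\ge1$, this delay is at most $i$.*

*(b) Let $R\lambda<1$. For every change that is invisible at order $i$ and every test with $\mathrm{ARL}\ge\psi$,*
$$1+\mathrm{WADD}\ge c\min\{\psi,e^{ci}\}.$$
*If $R\lambda<1/2$, then $1+\mathrm{WADD}\ge c_\zeta\min\{\psi,\zeta^{-i}\}$ for every $\zeta\in(\theta,1)$.*

*(c) Let $R\lambda<1$. There are constants $C_1,C_2$, depending only on $(R,\lambda)$, with the following property. Suppose that a pair admits a test with $\mathrm{WADD}\le W$ and $\mathrm{ARL}\ge C_1W$, where $W\ge2$. Then $\delta_i\ge W^{-C_1}$ at order $i=\lceil C_1\log W\rceil$. For every $\psi\ge2$, there is a CuSum test of this order, tuned to the pair, with $\mathrm{WADD}\le W^{C_2}\log\psi$. Its ARL is at least $\psi$ under every pre-change model that satisfies Assumption 1.*

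*Proof.* Part (a) is Proposition 1.

Let $\theta<1$ and $\mathrm{WADD}(T)\le W$, and put $N=\lfloor4W/(1-\theta)\rfloor+1$. We claim that
$$\delta_N>\frac{1-\theta}{2}\qquad\text{or}\qquad\mathrm{ARL}(T)\le\frac{4N}{1-\theta}.\tag{2}$$
Draw $X_\tau$ from $\pi_Q$, independently of the past. By Markov's inequality,
$$\mathbb P_\tau(T<\tau+N|\mathcal F_{\tau-1})\ge1-\frac{1-\theta}4.$$
Given $\mathcal F_{\tau-1}$, the next $N$ observations have law $q_N$ under $\mathbb P_\tau$. Under $\mathbb P_\infty$ their law is within $\theta$ of $p_N$. The reference stream is conditionally independent of them and has the same law in both cases. If $\delta_N\le(1-\theta)/2$, it follows that
$$\mathbb P_\infty(T<\tau+N|\mathcal F_{\tau-1})\ge\frac{1-\theta}4.$$
Applying this at $\tau=1,N+1,2N+1,\dots$ proves (2). If the hidden state is instead carried across the change, the post-change law is within $\theta$ of $q_N$. For $\theta<1/2$, the argument then gives (2) with $2\theta$ in place of $\theta$, also in the definition of $N$.

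Part (b) follows from (2) and Proposition 3.

For (c), a large $C_1$ excludes the second alternative in (2). Proposition 3(a) then gives $\delta_i\ge cN^{-C}-e^{-ci}$, which is at least $W^{-C_1}$ when $C_1$ is large enough.

Write $\delta=\delta_i$ and choose a set $E$ with $q_i(E)-p_i(E)=\delta$. Let $g\ge1$ be the least integer with $R\lambda^g\le\delta/8$, and use blocks of size $m=g+i$. Let $\widetilde X'_j,\widetilde Y'_j$ be the last $i$ observations of block $j$ in the two streams. Define
$$S_j=\mathbf 1_E(\widetilde X'_j)-\mathbf 1_E(\widetilde Y'_j)-\delta/2.$$
Stop after the first block $t$ with $\max_{k\le t}\sum_{j=k}^tS_j>z$, where $z=(2/\delta)\log\psi$.

Without a change, the conditional mean of $S_j$ is at most $-\delta/4$ under any model that satisfies Assumption 1. By Hoeffding's lemma, $e^{\delta S_j/2}$ has conditional mean at most one. Hence
$$\sum_{k\le t}\exp\Big(\frac\delta2\sum_{j=k}^tS_j\Big)-t$$
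is a supermartingale, and optional stopping gives $\mathrm{ARL}\ge e^{\delta z/2}=\psi$.

In every full block after the change, the conditional mean of $S_j$ is at least $\delta/4$. Since $S_j\le1$, optional stopping gives
$$\mathrm{WADD}\le m\big(1+4(z+1)/\delta\big)\le W^{C_2}\log\psi.\qquad∎$$

The central step behind all three theorems is the following recursion.

**Proposition 2.** *Let $\theta<\zeta<1$. There are positive integers $r,n$, depending only on $\theta$ and $\zeta$, such that every pair satisfies*
$$\delta_N\le3^n\delta_{N-b}+\zeta^{N-nb-r}\qquad\text{for all integers }N,b\ge1.\tag{3}$$

It controls marginals of all lengths.

**Proposition 3.**

*(a) If $\theta<1$, then $\delta_N\le CN^C(\delta_i+e^{-ci})$ for all $N,i\ge1$.*

*(b) If $\theta<1/2$, $\theta<\zeta<1$ and $\delta_i=0$, then $\delta_N\le C_\zeta N\zeta^i$ for all $N\ge1$.*

## V. Comparison of Marginals

In this section we prove Propositions 2 and 3. We assume $\theta<1$ and use Assumption 1 only at $t=1$.

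We may suppose that the observation space is finite. Quantizing it by a finite partition leaves the hidden chains unchanged and does not increase any $\delta_\ell$. The supremum of $\delta_N$ over partitions is its original value, because finite unions of rectangles approximate every measurable set under $p_N+q_N$. No constant below depends on the size of the alphabet.

Take the disjoint union of two copies of the hidden space. Let $H$ be the kernel that acts as $P$ on the first copy and as $Q$ on the second. Let $G_a$ be multiplication by the probability of emitting $a$, under $P'$ on the first copy and $Q'$ on the second. Put $M_a=HG_a$, and $M_w=M_{a_1}\cdots M_{a_\ell}$ for a word $w=a_1\cdots a_\ell$. The probabilities of $w$ are
$$p(w)=\pi_PM_w1,\qquad q(w)=\pi_QM_w1.$$

For $x$ in the first copy, let $L(x,\cdot)$ be the minimum of the measures $P(x,\cdot)$ and $\pi_P$. Then $L(x,dy)=\kappa(x,y)\pi_P(dy)$ for a measurable function $0\le\kappa\le1$. Define $L$ in the same way on the second copy. The kernel $K=H-L$ is nonnegative and $K1\le\theta$. Put $K_a=KG_a$ and $L_a=LG_a$, and define $K_w$ as a product.

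For a nonempty word $u=a_1\cdots a_s$, let $F_u=L_{a_1}M_{a_2\cdots a_s}$. Expanding a product at its first factor $L$ gives
$$M_w=K_w+\sum_{w=w'u,\ |u|\ge1}K_{w'}F_u.\tag{4}$$
Since $L$ is dominated by the stationary laws, $F_u1\le p(u)+q(u)$.

### A. Approximation in Finite Dimension

For a signed measure $\nu$, let $\|\nu\|$ be the total mass of $|\nu|$.

**Lemma 1.** *For $s\ge1$ and $\epsilon>0$ there is an integer $d=d(s,\epsilon)$ with the following property. For the words $u$ of length $s$, there are signed measures $\nu_{u,1},\dots,\nu_{u,d}$ of norm at most one and numbers $\gamma_{u,k}(x)$ such that, for every $x$,*
$$\sum_u\max_k|\gamma_{u,k}(x)|\le s,\qquad\sum_u\Big\|F_u(x,\cdot)-\sum_k\gamma_{u,k}(x)\nu_{u,k}\Big\|\le\theta^{s-1}+\epsilon.$$

*Proof.* Let $x$ lie in the first copy. Expanding at the second factor $L$,
$$F_u=L_{a_1}K_{a_2\cdots a_s}+\sum_{j=2}^sL_{a_1}K_{a_2\cdots a_{j-1}}\,L\,D_j,\qquad D_j=G_{a_j}M_{a_{j+1}\cdots a_s}.$$
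Summed over $u$, the first term has mass at most $\theta^{s-1}$.

Fix $j$ and write $u=u'u''$ with $|u'|=j-1$. The $j$th term vanishes if $p(u')p(u'')=0$. Otherwise define the probability measures
$$\mu=\frac{\pi_PM_{u'}}{p(u')},\qquad\mu'(dy)=\frac{\pi_P(dy)\,D_j1(y)}{p(u'')}.$$
Neither depends on $x$. The measure $L_{a_1}K_{a_2\cdots a_{j-1}}(x,\cdot)$ is dominated by $\pi_PM_{u'}$. So it equals $p(u')\phi_x\mu$ with $0\le\phi_x\le1$, and the $j$th term is
$$p(u')\big((\Lambda\phi_x)\pi_P\big)D_j,\qquad(\Lambda\phi)(y)=\int\phi(z)\kappa(z,y)\,\mu(dz).$$
For every $f\in L^2(\mu')$ we have $\|(f\pi_P)D_j\|\le p(u'')\|f\|_{L^2(\mu')}$.

The operator $\Lambda:L^2(\mu)\to L^2(\mu')$ has Hilbert–Schmidt norm at most one. Its singular value decomposition $\Lambda\phi=\sum_k\sigma_k\langle\phi,e_k\rangle f_k$ therefore has $\sigma_k\le k^{-1/2}$. Keep the first $k_0=\lceil(s/\epsilon)^2\rceil$ terms. They give the measures $(f_k\pi_P)D_j/p(u'')$, of norm at most one, with coefficients bounded by $p(u')p(u'')$. The remainder has norm at most $p(u')p(u'')\epsilon/s$.

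For each $j$ we have $\sum_up(u')p(u'')=1$. Collect the measures over all $j$ and over both copies, with coefficient zero for the copy that does not contain $x$. This proves the lemma with $d=2sk_0$. ∎

The next lemma says that there are only finitely many families of vectors, up to a small error and a linear post-processing of norm at most one. Here $|\cdot|$ is the $\ell^1$ norm.

**Lemma 2.** *Fix $d$ and $\epsilon>0$. The finite families $y=(y_v)$ in $\mathbb R^d$ with $\sum_v|y_v|\le d$, on arbitrary index sets, can be divided into finitely many classes with the following property. If $y$ and $y'$ are in the same class, there is a nonnegative matrix $\Gamma$ with row sums at most one such that*
$$\sum_v|y_v-(y'\Gamma)_v|\le\epsilon,\qquad(y'\Gamma)_v=\sum_{v'}y'_{v'}\Gamma(v',v).$$

*Proof.* Partition the unit sphere into $J$ cells of diameter at most $\epsilon/(2d)$. Assign each nonzero $y_v$ to the cell of its direction. Let $s_j$ be the sum of $|y_v|$ over cell $j$, and classify $y$ by the integers $\lfloor2Js_j/\epsilon\rfloor$.

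For $y,y'$ in the same class, put $\Gamma(v',v)=|y_v|/\max\{s_j,s'_j\}$ if both vectors lie in cell $j$. Put $\Gamma(v',v)=0$ otherwise. For $y_v$ in cell $j$, the vector $(y'\Gamma)_v$ is $|y_v|s'_j/\max\{s_j,s'_j\}$ times a convex combination of points of that cell. So cell $j$ contributes an error of at most $s_j\epsilon/(2d)+|s_j-s'_j|$. These errors sum to at most $\epsilon$. ∎

### B. A Contraction Step

Fix $\zeta\in(\theta,1)$. Choose $r$ and then $\epsilon$ so that
$$\zeta^r\le\tfrac12,\qquad2\theta^r+2r\theta^{r-1}\le\tfrac12\zeta^r,\qquad r(r+4)\epsilon=\tfrac12\zeta^r.\tag{5}$$
Apply Lemma 1 for all $s\le r$, with a common value of $d$.

From now on, a *family* is a finite collection $h=(h_v)$ of bounded measurable functions of the hidden state. Its norm is
$$\|h\|=\sup_x\sum_v|h_v(x)|.$$
Let $M^sh$ be the family $(M_wh_v)$ indexed by $(w,v)$ with $|w|=s$. Then $\|M^sh\|\le\|h\|$. Also $\|h\Gamma\|\le\|h\|$ for a matrix $\Gamma$ as in Lemma 2.

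Let $\|h\|\le1$ and $1\le|u|\le r$. Form the vectors $y_v$ whose coordinates are $\nu_{u',k}(h_v)$, where $u'$ runs over the nonempty suffixes of $u$ and $k\le d$. After padding with zeros, they lie in $\mathbb R^{rd}$ and satisfy $\sum_v|y_v|\le rd$. Call their class in Lemma 2 the *$u$-type* of $h$. The number $n_0$ of classes depends only on $\theta$ and $\zeta$.

Let $\mathcal D$ be a finite set of families of norm at most one. Call $u$ *matched* if some member of $\mathcal D$ has the same $u$-type as $h$. Say that $\mathcal D$ *covers* $h$ if
$$\sum_{1\le|u|\le r,\ u\text{ unmatched}}\big(p(u)+q(u)\big)\le\epsilon.$$

**Lemma 3.** *Suppose that $\mathcal D$ covers $h$. Then there is a family $g=(g_{w,v})_{|w|=r}$ with*
$$\|M^rh-g\|\le\zeta^r$$
*such that each $g_{w,\cdot}$ is either zero or $M_w(h^w\Gamma_w)$, where $h^w\in\mathcal D$ and $\Gamma_w$ is nonnegative with row sums at most one.*

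*Proof.* If $w$ has no matched suffix, put $g_{w,\cdot}=0$ and $e^w=h$. Otherwise take its longest matched suffix, a member $h^w$ of $\mathcal D$ that matches it, and the matrix $\Gamma_w$ from Lemma 2. Put $e^w=h-h^w\Gamma_w$.

In both cases $\|e^w\|\le2$. Every matched suffix $u$ of $w$ is a suffix of the longest one, so
$$\sum_v\sum_k|\nu_{u,k}(e^w_v)|\le\epsilon.\tag{6}$$
By (4),
$$\sum_{w,v}|M_we^w_v(x)|\le2\theta^r+\sum_{s=1}^r\ \sum_{|w'|=r-s}\int K_{w'}(x,dz)\sum_{|u|=s}\sum_v|F_ue^{w'u}_v(z)|.$$
In the integrand, the unmatched words $u$ contribute at most $2\epsilon$, because $F_u1\le p(u)+q(u)$. By Lemma 1 and (6), the matched words contribute at most $2(\theta^{s-1}+\epsilon)+s\epsilon$. The measures $K_{w'}(x,\cdot)$ have total mass at most $\theta^{r-s}$. Hence the whole expression is at most
$$2\theta^r+2r\theta^{r-1}+r(r+4)\epsilon,$$
which is at most $\zeta^r$ by (5). ∎

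Covering can fail only a bounded number of times. Consider
$$\Phi(\mathcal D)=\sum_{1\le|u|\le r}\big(p(u)+q(u)\big)\cdot\#\{u\text{-types present in }\mathcal D\}\le2rn_0.$$
Adding to $\mathcal D$ a family that it does not cover increases $\Phi$ by more than $\epsilon$. Starting from the empty set, there can be at most
$$n=\lceil2rn_0/\epsilon\rceil$$
such additions.

### C. Proof of Proposition 2

Let $\alpha=\pi_P-\pi_Q$, a signed measure on the disjoint union. For $s\ge0$ define the seminorm
$$[h]_s=\frac12\sum_{|u|=s}\sum_v|\alpha M_uh_v|.$$
It satisfies $[h]_s\le\|h\|$ and $[M^th]_s=[h]_{s+t}$. The family $f^\ell=(M_w1)_{|w|=\ell}$ satisfies $M^tf^\ell=f^{\ell+t}$ and $[f^\ell]_s=\delta_{s+\ell}$.

We shrink $f^\ell$ by subtracting families built from shorter words. A *stage* is a tuple $(\ell,\rho,h,A)$, with $h$ indexed by the words of length $\ell$, such that
$$\|h\|\le\rho,\qquad[f^\ell-h]_s\le A\,\delta_{s+\ell-b}\quad\text{for all }s\ge0.\tag{7}$$
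Start from $(0,1,f^0,0)$. Keep a list of stored stages $(\ell_j,\rho_j,h_j,A_j)$, initially empty, and let $\mathcal D=\{h_j/\rho_j\}$. Repeat the following.

*Storing step.* If $\mathcal D$ does not cover $h/\rho$, store the current stage and pass to $(\ell+b,\rho,M^bh,A)$. This preserves (7). It also ensures that every stored stage has $\ell_j\le\ell-b$ from then on.

*Contracting step.* If $\mathcal D$ covers $h/\rho$, apply Lemma 3 to $h/\rho$ and pass to
$$\Big(\ell+r,\ \ \zeta^r\rho,\ \ M^rh-\rho g,\ \ A+\sum_j\frac{\rho}{\rho_j}(1+A_j)\Big).$$
Lemma 3 gives the first inequality in (7). For the second, the row sums of $\Gamma_w$ are at most one, so
$$[\rho g]_s\le\sum_j\frac\rho{\rho_j}[h_j]_{s+r}\le\sum_j\frac\rho{\rho_j}(1+A_j)\,\delta_{s+r+\ell_j}.$$
Since $\delta_{s+r+\ell_j}\le\delta_{s+(\ell+r)-b}$, (7) is preserved.

There are at most $n$ storing steps. Each contracting step at least halves $\rho$, so stored stage $j$ adds at most $2(1+A_j)$ to $A$ over the whole procedure. By induction, $1+A_j\le3^{j-1}$, and $A\le3^n$ throughout.

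If $N<nb$, then (3) is trivial. Otherwise, stop after $k=\lfloor(N-nb)/r\rfloor$ contracting steps. At that point $\ell\le kr+nb\le N$, and
$$\delta_N=[f^\ell]_{N-\ell}\le[f^\ell-h]_{N-\ell}+\|h\|\le3^n\delta_{N-b}+\zeta^{rk}.$$
Finally, $rk\ge N-nb-r$. ∎

### D. Proof of Proposition 3

(a) We may assume $N>i$. Apply (3) with $\zeta=(1+\theta)/2$ and $b=\max\{1,\lfloor N/(2n)\rfloor\}$. Then $b\ge N/(4n)$, and
$$\delta_N\le3^n\delta_{N-b}+C\zeta^{N/2}.$$
Iterate, choosing $b$ afresh each time, until the index is at most $i$. This takes at most $1+4n\log N$ steps, and each additive term is at most $C\zeta^{i/2}$. The claim follows.

(b) We use the classical expansion in Boolean cumulants [14]. Let $\Pi$ be the kernel whose rows all equal $\pi_P$, and for $\ell\ge1$ put
$$B_P(a_1\cdots a_\ell)=\pi_PG_{a_1}(P-\Pi)G_{a_2}\cdots(P-\Pi)G_{a_\ell}1.$$
Each row of $P-\Pi$ has norm at most $2\theta$, so $\sum_{|w|=\ell}|B_P(w)|\le(2\theta)^{\ell-1}$. Define $B_Q$ likewise.

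Regard $p,q,B_P,B_Q$ as formal series in noncommuting letters, where $p$ and $q$ have constant term one. Substituting $P=(P-\Pi)+\Pi$ shows that $p=(1-B_P)^{-1}$, and similarly for $q$. Therefore
$$p-q=p(B_P-B_Q)q,\qquad B_P-B_Q=(1-B_P)(p-q)(1-B_Q).$$
Let $\beta_\ell=\frac12\sum_{|w|=\ell}|B_P(w)-B_Q(w)|$. Since $2\theta<1$, the coefficients of $B_P$ and $B_Q$ are absolutely summable. Comparing terms of equal length gives
$$\delta_N\le N\sum_{\ell\ge1}\beta_\ell,\qquad\beta_\ell\le\min\{C\delta_\ell,(2\theta)^{\ell-1}\}.\tag{8}$$

Choose $\theta<\zeta_1<\zeta_2<\zeta$, and take $r,n$ from Proposition 2 for $\zeta_1$. Choose $\eta>0$ with $\zeta_1^{1-n\eta}\le\zeta_2$, and an integer $J$ with $(2\theta)^J\le\zeta$.

With $b=\lceil\eta i\rceil$, the additive term in (3) is at most $C_\zeta\zeta_2^i$ at every index above $i$. Descending from $Ji$ to an index at most $i$ takes at most $\lceil J/\eta\rceil$ steps. Since $\delta_i=0$, we get $\delta_{Ji}\le C_\zeta\zeta_2^i$. By (8),
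$$\delta_N\le N\Big(C_\zeta\,Ji\,\zeta_2^i+\frac{(2\theta)^{Ji}}{1-2\theta}\Big)\le C_\zeta N\zeta^i.\qquad∎$$

## VI. Conclusion

We determined how far the higher-order method of [3] reaches under uniform ergodicity on arbitrary spaces. If $R\lambda<1$, a logarithmic order separates all models that $N$ samples can distinguish. If $R\lambda\ge1$, order $N$ is necessary, even for chains that are stationary after two steps. In both cases, the largest distance that can first appear at order $i+1$ is $\min\{1,R\lambda\}^{i+o(i)}$.

Some limitations remain. For $1/2\le R\lambda<1$, we have not determined the constant in front of $\log N$. The constants produced by Lemma 2 are very large. The delay bound in Theorem 3(c) uses a statistic matched to the pair, and we do not claim it for a fixed kernel.
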